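\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=.9in]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lm}[tm]{Lemma}
\newtheorem{co}[tm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[tm]{Definition}
\newtheorem{ex}[tm]{Example}
\newtheorem{re}[tm]{Remark}

\renewcommand{\P}[1]{\mathbb P\left(#1\right)}
\newcommand{\E}[1]{\mathbb E\left[#1\right]}
\newcommand{\Exp}[1]{\exp\left(#1\right)}
\newcommand{\I}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\cc}{\mathbf c}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Om}{\mathbf\Omega}
\newcommand{\eps}{\varepsilon}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title[Bounded differences and treewidth]{Bounded difference inequalities under graph-dependence:\\ the price of treewidth $k$ is $\exp(k^{1/3+o(1)})$}
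\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that McDiarmid's inequality holds, for arbitrary Lipschitz coefficients, on every dependency graph of treewidth $k$, once its exponent is divided by $\exp(O(k^{1/3}\log^2(k+1)))$. This factor depends neither on the number of variables nor on the degrees. We also show that a factor $\exp(\Omega(k^{1/3}))$ is necessary, although $k+1$ suffices for sums by Janson's inequality. For forests we give an explicit bound that sharpens Zhang's inequality.
\end{abstract}

\maketitle

\section{Introduction}

A function of many random variables tends to stay near its mean if no single variable can move it far and the variables interact weakly; see \cite{BLM} for the general theory. For independent variables, the basic result of this kind is McDiarmid's inequality. In this note independence is replaced by a tree-like dependency graph, and we determine how much of the exponent survives.

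Graphs are finite and simple. We write $[n]=\{1,\ldots,n\}$, and $\log$ is the natural logarithm. Let $\Om=\prod_{i\in[n]}\Omega_i$ be a product of Polish spaces. The restriction of a vector $\x$ to an index set $S$ is $\x_S$.

\begin{df}[$\cc$-Lipschitz]
Let $\cc\in[0,\infty)^n$ be non-zero. A Borel function $f:\Om\to\R$ is \emph{$\cc$-Lipschitz} if
\[
|f(\x)-f(\y)|\le\sum_{i=1}^n c_i\I{x_i\ne y_i}\qquad\text{for all }\x,\y\in\Om .
\]
\end{df}

We are interested in the factors $K$ for which
\begin{equation}\label{goal}
\P{f(\X)-\E{f(\X)}\ge t}\le\Exp{-\frac{2t^2}{K\|\cc\|_2^2}}\qquad\text{for all }t>0 .
\end{equation}

\begin{tm}[McDiarmid \cite{McD}]
If $f$ is $\cc$-Lipschitz and $\X$ has independent coordinates, then \eqref{goal} holds with $K=1$.
\end{tm}

\begin{df}[Dependency graph]
Let $G$ be a graph on $V=[n]$. A random vector $\X$ in $\Om$ is \emph{$G$-dependent} if $\X_S$ and $\X_{S'}$ are independent whenever $S,S'\subseteq V$ are disjoint and no edge joins them.
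\end{df}

For sums, the fractional chromatic number $\chi_f(G)$ is a valid factor.

\begin{tm}[Janson \cite{Jan}]\label{janson}
If $\X$ is $G$-dependent and each $X_i$ lies in a real interval of length $c_i$, then \eqref{goal} holds for $f(\X)=\sum_iX_i$ with $K=\chi_f(G)$.
\end{tm}

General Lipschitz functions were treated by Zhang when $G$ is a forest. The result was first stated in \cite{ZLWW}.

\begin{tm}[Zhang \cite{Zha}]\label{zhang}
Let $f$ be $\cc$-Lipschitz and let $\X$ be $G$-dependent, where $G$ is a forest. Root each component at a vertex with the smallest coefficient. Then for $t>0$,
\[
\P{f(\X)-\E{f(\X)}\ge t}\le\Exp{-\frac{2t^2}{\sum_{v\text{ root}}c_v^2+\sum_{\{u,v\}\in E(G)}(c_u+c_v)^2}} .
\]
\end{tm}

Other graphs are handled in \cite{ZLWW} and in the survey \cite{ZA} through tree-partitions, that is, by merging vertices until a forest remains. In all these bounds a coefficient is counted once for each incident edge of the forest. As a result, they do not give \eqref{goal} with a bounded $K$ even for stars (Example \ref{star}). Zhang \cite{Zha} asks whether his argument can be carried beyond forests without assuming that $f$ decomposes. We do this in terms of treewidth, and show that the resulting dependence on treewidth is nearly optimal.

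\begin{df}[Treewidth \cite{RS}]
A \emph{tree decomposition} of $G$ assigns a set of vertices, called a bag, to each node of a tree. Every edge of $G$ must lie in some bag, and the bags containing any given vertex must form a non-empty subtree. The \emph{treewidth} of $G$ is the least $k$ for which there is a tree decomposition whose bags have at most $k+1$ vertices.
\end{df}

The graphs of treewidth at most $1$ are the forests. A graph of treewidth $k$ is $(k+1)$-colourable, so Theorem \ref{janson} gives $K=k+1$ for sums.

\section{Results}

Let $K_k$ be the infimum of all $K$ such that \eqref{goal} holds for every graph $G$ of treewidth at most $k$, every $G$-dependent $\X$, every $\cc$ and every $\cc$-Lipschitz $f$. Our main results are Theorems \ref{upper} and \ref{lower}, which bound $K_k$ from both sides. We begin with forests, where the argument is short and the constants are explicit.

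\subsection{Concentration on forests}

\begin{tm}\label{forest}
Let $f$ be $\cc$-Lipschitz and let $\X$ be $G$-dependent, where $G$ is a forest. Root the components arbitrarily, and let $C_v$ be the set of children of $v$. Then for $t>0$,
\[
\P{f(\X)-\E{f(\X)}\ge t}\le\Exp{-\frac{2t^2}{\sum_{v\text{ root}}c_v^2+\sum_{v:\,C_v\ne\emptyset}\left(c_v+\|\cc_{C_v}\|_2\right)^2}} .
\]
The denominator is at most $4\|\cc\|_2^2$, so $K_1\le4$.
\end{tm}

\begin{re}
Theorem \ref{forest} contains Theorem \ref{zhang}. Indeed, if $C_v\neq\emptyset$, then
\[
\left(c_v+\|\cc_{C_v}\|_2\right)^2\le c_v^2+2c_v\sum_{u\in C_v}c_u+\sum_{u\in C_v}c_u^2\le\sum_{u\in C_v}(c_u+c_v)^2,
\]
and the last inequality is strict when $c_v>0$ and $v$ has at least two children.
\end{re}

\begin{ex}\label{star}
Take a star whose $m$ leaves have coefficient $1$ and whose centre has coefficient $\sqrt m$, so that $\|\cc\|_2^2=2m$. The denominator in Theorem \ref{zhang} exceeds $m^2$. Now merge vertices, adding their coefficients. If the part containing the centre has coefficient $a\ge\sqrt m$, then the denominator is still at least $a^2+2a(m+\sqrt m-a)\ge m^{3/2}$. Theorem \ref{forest}, with the centre as root, gives $5m$.
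\end{ex}

\subsection{Concentration under bounded treewidth}

\begin{tm}\label{upper}
There is an absolute constant $C$ with the following property. Let $G$ have treewidth at most $k$, where $k\ge1$. Let $\X$ be $G$-dependent and let $f$ be $\cc$-Lipschitz. Then for $t>0$,
\[
\P{f(\X)-\E{f(\X)}\ge t}\le\Exp{-\frac{2t^2}{e^{Ck^{1/3}\log^2(k+1)}\,\|\cc\|_2^2}} .
\]
\end{tm}

No assumption is made on the degrees, on the ratios between the coefficients, or on the structure of $f$.

\subsection{Optimality of the exponent}

Janson's inequality suggests that the factor in Theorem \ref{upper} might be replaced by a linear, or at least polynomial, function of $k$. This is false, even for the variance.

\begin{tm}\label{lower}
For every integer $d\ge1$ there are a graph $G$ of treewidth less than $512d^3$, a $G$-dependent vector $\X$ with finitely many values, a vector $\cc$ and a $\cc$-Lipschitz function $f$ such that
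\[
\Var f(\X)\ge2^{d-7}\|\cc\|_2^2 .
\]
\end{tm}

\begin{co}\label{main}
For all $k\ge1$,
\[
2^{k^{1/3}/8-8}\le K_k\le e^{Ck^{1/3}\log^2(k+1)} .
\]
In particular, $K_k=\exp(k^{1/3+o(1)})$ as $k\to\infty$.
\end{co}

\begin{proof}
The upper bound is Theorem \ref{upper}. If \eqref{goal} holds for $f$ and $-f$, then integrating the tails gives $\Var f(\X)\le K\|\cc\|_2^2$. For $k\ge512$, apply Theorem \ref{lower} with $d=\lfloor k^{1/3}/8\rfloor$. For $k<512$, a single fair bit gives $K_k\ge1/4$, which is enough.
\end{proof}

\begin{re}
In Theorem \ref{lower}, each $X_v$ is a list of signs taken from one family of independent fair signs. Two vertices are adjacent when their lists share a member of the family. Thus the lower bound already holds for dependence created by shared independent inputs.
\end{re}

\section{Proofs}

We start with some notation. In a rooted forest, every vertex counts as its own ancestor and descendant, and $P_v$ is the set of ancestors of $v$. A \emph{layout} of $G$ of size $\kappa$ is a rooted forest on $V$, together with sets $B_v$, such that:
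\begin{enumerate}[label=(B\arabic*)]
\item $v\in B_v\subseteq P_v$ and $|B_v|\le\kappa$;
\item if $i\in B_w$ and $v$ lies on the path from $i$ to $w$, then $i\in B_v$;
\item every edge of $G$ has the form $\{i,w\}$ with $i\in B_w$.
\end{enumerate}
The sets $B_v$ are the bags of a tree decomposition, so such a graph has treewidth less than $\kappa$. Conversely, a graph of treewidth at most $k$ has a layout of size $k+1$ whose forest is a tree. To see this, root a tree decomposition. Contract edges and insert nodes until the root bag is a singleton and every other bag has exactly one vertex outside its parent bag. Then name each node after its new vertex.

An \emph{exposure order} is a numbering of $V$ by $[n]$ in which every vertex comes after its proper descendants. Given one, put
\[
\F_u=\sigma(X_1,\ldots,X_u),\qquad \Delta_uY=\E{Y\mid\F_u}-\E{Y\mid\F_{u-1}} .
\]
For $\pi\subseteq V$, we \emph{erase} the coordinates in $\pi$ by setting
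\[
f_\pi(\x)=\inf\{f(\y):\y_{V\setminus\pi}=\x_{V\setminus\pi}\} .
\]
The strict sublevel sets of $f_\pi$ are analytic, so $f_\pi(\X)$ agrees almost surely with a bounded Borel function of $\X_{V\setminus\pi}$. We often write $f$ and $f_\pi$ for $f(\X)$ and $f_\pi(\X)$. The Lipschitz condition gives
\begin{equation}\label{erase}
0\le f_{\pi\setminus\{v\}}-f_\pi\le c_v .
\end{equation}

The plan for the upper bound is as follows. The martingale difference at $u$ vanishes once $B_u$ has been erased (Lemma \ref{vanish}). Erasing one vertex at a time, from the root down, expresses $\Delta_uf$ through the differences \eqref{erase}. If the set erased before $v$ were the same for all $u$, then orthogonality would let us pay $c_v^2$ only once, however many bags contain $v$. In general there can be $2^k$ such sets. We therefore hide $B_u$ inside a larger random set whose initial segments reveal little about $u$ (Lemma \ref{cover}).

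For the lower bound, we use a random tournament to produce bags that cannot be hidden in this way (Lemma \ref{tournament}). We then turn this obstruction into a Lipschitz function.

\subsection{Erasing a bag}

The first lemma adapts the leaves-first exposure of \cite{Zha}, and the independence argument behind it, to layouts.

\begin{lm}\label{vanish}
For every layout and every exposure order, $\Delta_uf_\pi=0$ almost surely whenever $B_u\subseteq\pi$.
\end{lm}

\begin{proof}
Let $D$ be the set of descendants of $u$, and let $O=V\setminus(D\cup B_u)$. Consider an edge $\{i,w\}$ with $i\in B_w$. If $i\in D$, then $w\in D$. If $w\in D$ and $i\notin D$, then $i\in B_u$ by (B2). Hence no edge joins $D$ to $O$, and $\X_D$ is independent of $\X_O$.

The variable $f_\pi$ is a function of $\X_{D\setminus\{u\}}$ and $\X_O$. Also $[u-1]=(D\setminus\{u\})\cup O'$ for some $O'\subseteq O$. So both $\E{f_\pi\mid\F_{u}}$ and $\E{f_\pi\mid\F_{u-1}}$ are obtained by fixing $\X_{D\setminus\{u\}}$ and integrating against the conditional law of $\X_O$ given $\X_{O'}$.
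\end{proof}

\begin{proof}[Proof of Theorem \ref{forest}]
Use $G$ itself as a layout, with $B_u$ consisting of $u$ and its parent, if any. Expose the vertices by decreasing depth, keeping each set $C_v$ consecutive. By Lemma \ref{vanish},
\[
\sum_{u\in C_v}\Delta_uf=\sum_{u\in C_v}\Delta_u\left(f-f_{\{v\}}\right)+\sum_{u\in C_v}\Delta_u\left(f_{\{v\}}-f_{\{u,v\}}\right).
\]
Condition on the variables exposed before $C_v$. The first sum on the right telescopes. By \eqref{erase}, it is a centred variable in an interval of length $c_v$. In the second sum, the term of $u$ is centred and lies in an interval of length $c_u$, given $\F_{u-1}$.

By Hoeffding's lemma, the logarithmic moment generating functions of the two sums at $\theta$ are at most $\theta^2c_v^2/8$ and $\theta^2\|\cc_{C_v}\|_2^2/8$. H\"older's inequality then gives the bound $\theta^2(c_v+\|\cc_{C_v}\|_2)^2/8$ for their total. A root $v$ has $\Delta_vf=\Delta_v(f-f_{\{v\}})$ and contributes $\theta^2c_v^2/8$. Iterating these conditional bounds and applying Chernoff's method proves the tail bound. The last assertion follows from $(a+b)^2\le2a^2+2b^2$.
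\end{proof}

\subsection{Hiding a bag}

The next lemma is purely combinatorial. We use the convention $0/0=0$.

\begin{lm}\label{cover}
For every $\kappa\ge2$ there is $\Lambda=\exp(O(\kappa^{1/3}\log^2\kappa))$ with the following property. For every layout of size $\kappa$, there are
\begin{itemize}
\item random sets $W_u$ with $B_u\subseteq W_u\subseteq P_u$,
\item deterministic sets $U_v$ with $|U_v|\le\Lambda$, and
\item probability measures $Q_v$ on the subsets of $P_v$,
\end{itemize}
such that whenever $v\in P_u$, we have $W_u\cap P_v\subseteq U_v$ almost surely and
\begin{equation}\label{chi}
\sum_{\pi\subseteq P_v}\frac{\P{W_u\cap P_v=\pi}^2}{Q_v(\pi)}\le\Lambda .
\end{equation}
\end{lm}

\begin{proof}
Let $r$ be the least power of two with $r^3\ge\kappa$, and let $s=r\lceil r/\log\kappa\rceil$. Thus
\begin{equation}\label{param}
r=\Theta(\kappa^{1/3}),\qquad s=\Theta(r^2/\log\kappa),\qquad \kappa/s=\Theta(r\log\kappa).
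\end{equation}
For $h\in[r]$, let $\nu(h)$ be the largest power of two dividing $h$. Then $\nu(h)$ divides $s$, and $\sum_{h\in[r]}\nu(h)\le r(1+\log_2r)$.

\smallskip\noindent\textbf{Step 1: subdividing a path.}
Fix $u$, and identify the vertices of $P_u$ with their depths $1,\ldots,|P_u|$. A \emph{piece} is a non-empty integer interval $I=(a,b]\subseteq P_u$ together with a \emph{stage} $h\in\{0,\ldots,r\}$. It \emph{marks} the vertices of $M=B_b\cap I$. We build a tree of pieces, starting from the whole of $P_u$ at stage $0$. Pieces of stage $r$ have no children.

Suppose $h<r$, and put $b_0=b$. For $j\ge0$, let $F_j$ consist of the $s$ smallest elements of $B_{b_j}\cap(a,b_j]$, or of all of them if there are fewer than $s$. Put $b_{j+1}=\max F_j$, so that $a<b_{j+1}\le b_j$. Let $m\ge0$ be least such that $(b_{m+1},b_m]\cap M=\emptyset$. Then $m\le|M|\le\kappa$. We partition $I$ into three kinds of intervals.
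\begin{itemize}
\item The \emph{right children} are the intervals $(b_{j+1},b_j]$ for $0\le j<m$. They keep the stage $h$.
\item The \emph{gap} $(b_{m+1},b_m]$, which may be empty, is discarded.
\item Split $F_m$, in increasing order, into groups of size $s/\nu(h+1)$, the last possibly smaller. Let $z_1<\cdots<z_e=b_{m+1}$ be the maxima of the groups, and let $z_0=a$. The \emph{left children} are the intervals $(z_{j-1},z_j]$, at stage $h+1$. Note that $e\le\min\{\nu(h+1),\kappa\}$.
\end{itemize}
The construction has three properties.
\begin{enumerate}[label=(P\arabic*)]
\item If $h<r$, every vertex of $M$ belongs to a child and is marked by it. This follows from (B2), since the gap misses $M$.
\item A left child contains at most $s/\nu(h+1)$ vertices of $M$. Indeed, (B2) gives
\[
M\cap(a,b_{m+1}]\subseteq B_{b_m}\cap(a,b_{m+1}]=F_m .
\]
\item A descending chain of pieces has at most $r$ left steps and at most $\kappa/s$ right steps. For the second claim, take a vertex $v$ in the last piece. A right step from $I$ to $(b_{j+1},b_j]$ has $b_{j+1}<b_j$, so $|F_j|=s$. The set $F_j$ lies in $B_v$ by (B2), and it lies in $I\setminus(b_{j+1},b_j]$. Hence different right steps give disjoint $s$-element subsets of $B_v$.
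\end{enumerate}
Each piece has at most $2\kappa$ children and marks at most $\kappa$ vertices. So the number of vertices marked by at least one piece is at most
\[
\Lambda_1=(2\kappa)^{r+\kappa/s+2} .
\]

\smallskip\noindent\textbf{Step 2: the random set.}
For $i\in P_u$, let $\lambda(i)$ be the least stage of a piece marking $i$, with $\lambda(i)=r$ if there is none. Put
\[
\tilde q(h)=\frac1{1+\kappa^{2h/r-1}}\qquad(0\le h\le r).
\]
Let $q(0)=1$, $q(r)=0$, and $q(h)=\tilde q(h)$ otherwise. Include each $i\in P_u$ in $W_u$ independently with probability $q(\lambda(i))$. The initial piece marks $B_u$, so $B_u\subseteq W_u$.

\smallskip\noindent\textbf{Step 3: there are few profiles.}
Now fix $v$ and let $u$ vary over its descendants. For each $u$, the pieces containing $v$ form a chain. The chain ends either at stage $r$ or at a piece whose gap contains $v$. A \emph{side piece} is a child of a chain piece that lies entirely to the left of $v$. The \emph{profile} of $u$ is the set of its side pieces, with their stages.

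We encode the profile by following the chain, keeping track of the left endpoint $a$ and the stage $h$ of the current piece.

If $v$ lies in the right child $(b_{j+1},b_j]$, record $b_{j+1}\in B_v$ and $m-j\in[\kappa]$. Since $m\ge j+1$, these data and the bags along $P_v$ determine $F_{j+1},\ldots,F_m$. Hence they determine all side pieces created at this step, and the next left endpoint.

If $v$ lies in a left child or in the gap, record those of $z_1,\ldots,z_e$ that are less than $v$. There are at most $\nu(h+1)$ of them. They belong to $B_v$, because they belong to $B_{b_m}$ and $v\le b_m$. They again determine the new side pieces and, if the chain continues, the next left endpoint. This case occurs at most once for each $h<r$.

Use $\kappa$ symbols for the data, two symbols to announce the two cases, and a blank for padding. By (P3), the number of profiles is at most
\[
\Lambda_2=(\kappa+3)^{3\kappa/s+r(2+\log_2r)} .
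\]

\smallskip\noindent\textbf{Step 4: the profile nearly determines $\lambda$ on $P_v$.}
For $i\in P_v$, define $\lambda^*(i)$ in the same way as $\lambda(i)$, but using only the side pieces and their descendants. The function $\lambda^*$ depends on $u$ only through the profile.

If no chain piece marks $i$, then $\lambda(i)=\lambda^*(i)$. By (B2), this is the case for every $i\in P_v\setminus B_v$. Suppose instead that a chain piece marks $i$. The first one to do so has stage $\lambda(i)$. By (P1), the vertex $i$ stays marked along the chain until one of two things happens. Either it passes to a side piece, which then has stage $\lambda^*(i)$, or it reaches a chain piece of stage $r$, in which case $\lambda^*(i)=r$.

It follows that $\lambda(i)\le\lambda^*(i)$. Moreover, if $\lambda(i)<h<\lambda^*(i)$, then the chain has a step from stage $h-1$ to stage $h$, and both pieces of this step mark $i$. By (P2),
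\[
|\{i\in P_v:\lambda(i)<h<\lambda^*(i)\}|\le s/\nu(h).
\]
If $\lambda^*(i)-\lambda(i)>2^j$, then some multiple of $2^j$ lies strictly between $\lambda(i)$ and $\lambda^*(i)$. So there are at most $(r/2^j)(s/2^j)$ such vertices $i$. We sum over the ranges $(2^j,2^{j+1}]$ with $0\le j<\log_2r$, and count differences equal to $1$ separately. This gives
\begin{equation}\label{lag}
\sum_{i\in B_v}\left(\lambda^*(i)-\lambda(i)\right)^2\le\kappa+4rs\log_2r .
\end{equation}

\smallskip\noindent\textbf{Step 5: the set $U_v$ and the measure $Q_v$.}
Let $U_v$ be the union of $B_v$ and the sets $\{i\in P_v:\lambda^*(i)<r\}$, taken over all profiles that occur. Then $W_u\cap P_v\subseteq U_v$ and $|U_v|\le\kappa+\Lambda_1\Lambda_2$.

To each profile associate a product measure on the subsets of $P_v$. It includes $i\in B_v$ with probability $\tilde q(\lambda^*(i))$, and $i\in P_v\setminus B_v$ with probability $q(\lambda^*(i))$. Let $Q_v$ be the uniform mixture of these measures. Keeping only the profile of $u$ in the mixture, we bound the left side of \eqref{chi} by
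\[
\Lambda_2\prod_{i\in B_v}\Phi\bigl(q(\lambda(i)),\tilde q(\lambda^*(i))\bigr),
\qquad\text{where }\ \Phi(p,p')=\frac{p^2}{p'}+\frac{(1-p)^2}{1-p'} .
\]
We have $q\le(1+1/\kappa)\tilde q$ and $1-q\le(1+1/\kappa)(1-\tilde q)$. So replacing $q$ by $\tilde q$ in the product costs a factor of at most $e^2$.

Let $\psi(x)=\log(1+e^x)$, so that $\psi''\le1/4$. If $p$ and $p'$ have log-odds $x$ and $x-\delta$, then
\[
\log\Phi(p,p')=\psi(x+\delta)+\psi(x-\delta)-2\psi(x)\le\delta^2/4 .
\]
In our case $\delta=2(\lambda^*(i)-\lambda(i))(\log\kappa)/r$. By \eqref{lag}, the left side of \eqref{chi} is at most $\Lambda_2\Lambda_3$, where
\[
\Lambda_3=\Exp{2+\frac{(\kappa+4rs\log_2r)\log^2\kappa}{r^2}} .
\]
By \eqref{param}, each of $\Lambda_1,\Lambda_2,\Lambda_3$ is $\exp(O(r\log^2\kappa))$. Take $\Lambda=\kappa+\Lambda_2(\Lambda_1+\Lambda_3)$.
\end{proof}

\subsection{The upper bound}

Lemma \ref{cover} will control conditional variances. To pass to exponential moments we use a standard estimate of John--Nirenberg type (cf.\ \cite{Gar}), whose proof we include.

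\begin{lm}\label{bmo}
Let $\theta>0$ and $\eta\ge0$ satisfy $8\theta^2\eta\le1$. Let $d_1,\ldots,d_m$ be martingale differences for a filtration $(\mathcal G_j)_{j\ge0}$. Suppose that $|d_j|\le1/(2\theta)$ for all $j$, and that $\mathbb E[\sum_{j>i}d_j^2\mid\mathcal G_i]\le\eta$ for all $i\ge0$. Then
\[
\E{e^{\theta\sum_jd_j}\mid\mathcal G_0}\le e^{4\theta^2\eta} .
\]
\end{lm}

\begin{proof}
We work conditionally on $\mathcal G_0$. Put $\sigma_j=\mathbb E[d_j^2\mid\mathcal G_{j-1}]$ and $\Sigma=\sum_j\sigma_j$. For every integer $p\ge1$,
\[
\Sigma^p\le p!\sum_{j_1\le\cdots\le j_p}\sigma_{j_1}\cdots\sigma_{j_p} .
\]
Sum over $j_p$ conditionally on $\mathcal G_{j_{p-1}-1}$, and repeat. This gives $\E{\Sigma^p}\le p!\,\eta^p$, and hence
\[
\mathbb E\bigl[e^{4\theta^2\Sigma}\bigr]\le(1-4\theta^2\eta)^{-1}\le e^{8\theta^2\eta} .
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, we also have $\mathbb E[\exp(2\theta\sum_jd_j-4\theta^2\Sigma)]\le1$. The Cauchy--Schwarz inequality finishes the proof.
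\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Take a layout of size $\kappa=k+1$ whose forest is a tree, and apply Lemma \ref{cover}. Fix $\theta>0$ and put $\gamma=1/(7\theta\Lambda^{3/2})$. Write $w(A)=\sum_{v\in A}c_v^2$. Assume first that $c_v\le\gamma$ for all $v$.

\smallskip\noindent\textbf{Step 1: conditional variances.}
This step is valid for any exposure order. Let $S_u=\{v:\P{v\in W_u}>0\}$. Then $B_u\subseteq S_u\subseteq U_u$, so $|S_u|\le\Lambda$. For $\pi\subseteq P_v$ put $g_{v,\pi}=f_{\pi\setminus\{v\}}-f_\pi$. This lies in $[0,c_v]$, and it vanishes if $v\notin\pi$.

For each possible value $W$ of $W_u$, erasing from the root down gives
\[
f-f_W=\sum_{v\in S_u}g_{v,W\cap P_v} .
\]
Apply $\Delta_u$, use Lemma \ref{vanish}, and average over $W$. We obtain
\[
\Delta_uf=\sum_{v\in S_u}\sum_{\pi\subseteq P_v}\P{W_u\cap P_v=\pi}\Delta_ug_{v,\pi} .
\]
Two applications of the Cauchy--Schwarz inequality, together with \eqref{chi}, yield
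\[
(\Delta_uf)^2\le\Lambda^2\sum_{v\in S_u}\sum_{\pi\subseteq P_v}Q_v(\pi)\,(\Delta_ug_{v,\pi})^2 .
\]
Neither $Q_v$ nor $g_{v,\pi}$ depends on $u$. By orthogonality of martingale differences,
\[
\mathbb E\Bigl[\sum_{u>i}(\Delta_ug_{v,\pi})^2\Bigm|\F_i\Bigr]=\Var(g_{v,\pi}\mid\F_i)\le c_v^2 .
\]
So for every $A\subseteq V$ and every $i\ge0$, with $S(A)=\bigcup_{u\in A}S_u$,
\begin{equation}\label{energy}
\mathbb E\Bigl[\sum_{u\in A,\ u>i}(\Delta_uf)^2\Bigm|\F_i\Bigr]\le\Lambda^2w(S(A)).
\end{equation}
Also, by Lemma \ref{vanish} and \eqref{erase},
\begin{equation}\label{jump}
|\Delta_uf|=|\Delta_u(f-f_{B_u})|\le\Lambda\gamma\le1/(2\theta).
\end{equation}

\smallskip\noindent\textbf{Step 2: the exposure order.}
We remove blocks of vertices from the tree, one at a time. Suppose the remaining tree has $w$-weight greater than $2\gamma^2$. Choose a deepest vertex $p$ whose remaining subtree has weight greater than $2\gamma^2$. The remaining subtrees of the children of $p$ have weight at most $2\gamma^2$ each, and more than $\gamma^2$ in total. So some union $A$ of these subtrees has $\gamma^2<w(A)\le3\gamma^2$. Remove $A$ as the next block.

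For $u\in A$ we have $P_u\subseteq A\cup P_p$ and $S_u\cap P_p\subseteq U_p$. Therefore
\[
w(S(A))\le w(A)+\Lambda\gamma^2\le2\Lambda w(A).
\]
Once the remaining tree has weight at most $2\gamma^2$, it forms the last block $A$. This block is closed under taking ancestors, so $S(A)\subseteq A$, and again $w(S(A))\le2\Lambda w(A)$.

List the blocks in order of removal, and list each block by decreasing depth. This is an exposure order.

\smallskip\noindent\textbf{Step 3: exponential moments.}
By \eqref{energy} and \eqref{jump}, Lemma \ref{bmo} applies to each block $A$ with $\eta=2\Lambda^3w(A)$, because $8\theta^2\eta\le48\theta^2\Lambda^3\gamma^2<1$. Iterating over the blocks gives
\begin{equation}\label{light}
\log\E{e^{\theta(f-\E f)}}\le8\Lambda^3\theta^2\|\cc\|_2^2 .
\end{equation}

For general $\cc$, let $H=\{v:c_v>\gamma\}$. Since $(f_H)_\pi=f_{H\cup\pi}$, the argument above applies to $f_H$, with the coefficients on $H$ replaced by $0$. Thus \eqref{light} holds for $f_H$. Moreover, $0\le f-f_H\le\sum_{v\in H}c_v\le\|\cc\|_2^2/\gamma$. Hence
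\[
\log\E{e^{\theta(f-\E f)}}\le\bigl(8\Lambda^3+7\Lambda^{3/2}\bigr)\theta^2\|\cc\|_2^2\le15\Lambda^3\theta^2\|\cc\|_2^2
\]
for every $\theta>0$. Chernoff's method gives \eqref{goal} with $K=120\Lambda^3$.
\end{proof}

\subsection{The lower bound}

Fix $d\ge1$, and put $R=128d^2$ and $N=2^dR$. We call the elements of $[N]$ \emph{items}. Write an item as $i=R\tau(i)+\rho$, with \emph{time} $\tau(i)\in\{0,\ldots,2^d-1\}$ and \emph{row} $\rho\in[R]$.

In each row we run a knockout tournament. Consider the dyadic intervals $J=[m2^j,(m+1)2^j)$ contained in $[0,2^d)$. For every $J$ with $|J|\ge2$ and every row $\rho$, take an independent fair sign $\xi_{J,\rho}$. Let $\omega$ be the collection of all these signs. If $|J|=1$, the \emph{winner} of $J$ in row $\rho$ is the item with that time and row. Otherwise it is the winner of the left half of $J$ if $\xi_{J,\rho}=1$, and the winner of the right half if $\xi_{J,\rho}=-1$. Let $B(\omega)$ be the set of the $R$ winners of $[0,2^d)$.

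Results are announced with a delay: the interval $[m2^j,(m+1)2^j)$ is \emph{public} at time $x$ if $(m+2)2^j\le x$. For $i\in[N]$, let $\omega^{(i)}$ consist of the signs of the intervals that are public at time $\tau(i)$. Put $\omega^{(N+1)}=\omega$. Note that $\omega^{(1)}$ is empty.

\begin{lm}\label{tournament}
There are numbers $a(\pi,\omega)\in[0,N/2]$, defined for all $\pi\subseteq[N]$ and all $\omega$, such that:
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item $a(\emptyset,\omega)=N/2$;
\item $a(\pi,\omega)=0$ whenever $B(\omega)\subseteq\pi$;
\item $\E{(a(\pi,\omega)-a(\pi\cup\{i\},\omega))^2\mid\omega^{(i)}}\le4$ for all $i\in[N]$ and $\pi\subseteq[i-1]$.
\end{enumerate}
\end{lm}

\begin{proof}
For $\pi\subseteq[N]$, let $y_{J,\rho}$ be the indicator that the winner of $J$ in row $\rho$ belongs to $\pi$, and let $y_J=\sum_\rho y_{J,\rho}$. If $J$ has left half $J'$ and right half $J''$, put
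\[
\beta_J(\pi)=2y_J-y_{J'}-y_{J''}=\sum_{\rho\in[R]}\xi_{J,\rho}\,(y_{J',\rho}-y_{J'',\rho}).
\]
For an integer $0\le x<2^{d+1}$, let $\mathcal J_x$ be the set of our intervals $[m2^j,(m+1)2^j)$ with $j\ge1$ and $(m+1)2^j\le x<(m+2)2^j$. These intervals contain only times before $x$, and they are not yet public at time $x$. There is at most one of each length. Put
\[
\Gamma_x(\pi)=\sum_{J\in\mathcal J_x}\beta_J(\pi).
\]
For a non-empty set $\pi$ with largest element $i$, let $E_\pi$ be the event that $\Gamma_x(\pi)\ge R/2$ for some $x>\tau(i)$.

We first bound the probability of $E_\pi$. Fix $x>\tau(i)$, and condition on the signs of all intervals outside $\mathcal J_x$. These include $\omega^{(i)}$. Reveal the other signs in order of increasing interval length. The coefficient of $\xi_{J,\rho}$ depends only on signs of intervals shorter than $J$. So $\Gamma_x(\pi)$ is a sum of at most $Rd$ martingale differences, each bounded by $1$ in absolute value. Azuma's inequality and a union bound over $x$ give
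\begin{equation}\label{rare}
\P{E_\pi\mid\omega^{(i)}}\le2^{d+1}e^{-R/(8d)}=2^{d+1}e^{-16d}\le4/N^2 .
\end{equation}
The last step uses $2^{13}d^48^d\le2^{20d}\le e^{16d}$.

Now define
\[
a(\pi,\omega)=\left(N/2-|\pi|\right)_+\prod_{i\in\pi}\I{\omega\notin E_{\pi\cap[i]}} .
\]
Property (A1) is clear. For $\pi\subseteq[i-1]$, the difference in (A3) is at most $1+(N/2)\I{\omega\in E_{\pi\cup\{i\}}}$ in absolute value. So (A3) follows from \eqref{rare}.

For (A2), let $B(\omega)\subseteq\pi$. We may assume that $|\pi|\le N/2$. Each $J$ with $|J|\ge2$ lies in $\mathcal J_x$ for exactly $|J|$ values of $x$. Telescoping over the dyadic intervals gives
\[
\sum_{x=0}^{2^{d+1}-1}\Gamma_x(\pi)=\sum_{|J|\ge2}|J|\beta_J(\pi)=2\bigl(2^dy_{[0,2^d)}-|\pi|\bigr)=2(N-|\pi|)\ge N .
\]
Hence $\Gamma_x(\pi)\ge R/2$ for some $x$. Let $\pi'=\{j\in\pi:\tau(j)<x\}$. Then $\Gamma_x(\pi')=\Gamma_x(\pi)$, so $\pi'$ is non-empty and $\omega\in E_{\pi'}$. Since $\pi'=\pi\cap[i]$ for $i=\max\pi'$, we get $a(\pi,\omega)=0$.
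\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
\textbf{Step 1: the graph and the variables.}
We build a rooted tree with levels $1,\ldots,N+1$. A node of level $i$ is labelled by a value of $\omega^{(i)}$. If $i\le N$, it has $m_i$ children, and every extension of its label to a value of $\omega^{(i+1)}$ labels the same number of them. We choose $m_N,m_{N-1},\ldots,m_1$ in this order, so that such a labelling exists and
\begin{equation}\label{wide}
m_i\ge N^2m_{i+1}\cdots m_N .
\end{equation}
The label of a uniformly random leaf below a node of level $i$ then has the conditional law of $\omega$, given that $\omega^{(i)}$ equals the label of that node.

Let $V$ be the set of non-leaf nodes. For a leaf $\ell$ with label $\omega_\ell$, let $A_\ell\subseteq V$ be the set of its ancestors whose levels lie in $B(\omega_\ell)$. Give the leaves independent fair signs $\eps_\ell$, and put
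\[
X_v=(\eps_\ell:v\in A_\ell)\qquad(v\in V).
\]
Join two vertices in $G$ if some $A_\ell$ contains both. Disjoint non-adjacent sets of vertices use disjoint sets of signs, so $\X$ is $G$-dependent.

\smallskip\noindent\textbf{Step 2: the treewidth.}
Let $v\in V$ have level $i$. Let $B_v$ consist of those ancestors of $v$ whose level lies in $B(\omega)$ for at least one $\omega$ extending the label of $v$. No interval containing $x=\tau(i)$ is public at time $x$, so $v\in B_v$. Properties (B2) and (B3) hold because the label of a node extends the labels of its ancestors.

To bound $|B_v|$, note that at most $2R$ items have time $x-1$ or $x$. Every earlier time lies in a maximal interval $J$ that is public at time $x$. All dyadic subintervals of $J$ are public too. So the label of $v$ determines the $R$ winners of $J$, and no other item with time in $J$ can belong to $B(\omega)$.

Such an interval has $|J|<2^d$. By maximality, its right endpoint lies in $(x-3|J|,\,x-|J|]$. Thus there are at most two such intervals of each of the $d$ possible lengths. Therefore $|B_v|\le2R(d+1)\le512d^3$, and $G$ has treewidth less than $512d^3$.

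\smallskip\noindent\textbf{Step 3: the function.}
Put $T=17+2\log N$, and let $\phi(y)=\max\{-T,\min\{y,T\}\}$. For a node $v$ of level $i$ and $\pi\subseteq[i-1]$, we define a function $Z_v(\pi)$ of the signs $\eps=(\eps_\ell)$. For a leaf, put $Z_\ell(\pi)=a(\pi,\omega_\ell)\eps_\ell$. For $i\le N$, put
\begin{align*}
Y_v(\pi)&=m_i^{-1/2}\sum_{u\text{ child of }v}Z_u(\pi)&&(\pi\subseteq[i]),\\
Z_v(\pi)&=Y_v(\pi\cup\{i\})+\phi\bigl(Y_v(\pi)-Y_v(\pi\cup\{i\})\bigr)&&(\pi\subseteq[i-1]).
\end{align*}
Let $o$ be the root and let $Z=Z_o(\emptyset)$. Give each vertex $v$ of level $i\le N$ the coefficient
\[
c_v=2T(m_1\cdots m_{i-1})^{-1/2} .
\]
There are $m_1\cdots m_{i-1}$ vertices of level $i$, so $\|\cc\|_2^2=4T^2N$.

Take two sign vectors $\eps,\eps'$, and let $S=\{v:X_v(\eps)\ne X_v(\eps')\}$. For a node $v$ of level $i$, call $\pi\subseteq[i-1]$ \emph{admissible} if it contains the level of every proper ancestor of $v$ that lies in $S$. Let $\delta_v$ be the largest absolute change in $Z_v(\pi)$ between $\eps$ and $\eps'$, over all admissible $\pi$.

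For a leaf $\ell$ we have $\delta_\ell=0$. Indeed, if $\eps_\ell\ne\eps'_\ell$, then $A_\ell\subseteq S$, so every admissible set contains $B(\omega_\ell)$ and (A2) applies. For $i\le N$ we claim that
\begin{equation}\label{rec}
\delta_v\le2T\I{v\in S}+m_i^{-1/2}\sum_{u\text{ child of }v}\delta_u .
\end{equation}
Let $\pi$ be admissible for $v$. If $v\in S$, then $\pi\cup\{i\}$ is admissible for the children, and \eqref{rec} follows from $|\phi|\le T$. If $v\notin S$, then both $\pi$ and $\pi\cup\{i\}$ are admissible for the children. The number $y'+\phi(y-y')$ is the median of $y$, $y'-T$ and $y'+T$, so it is $1$-Lipschitz in $(y,y')$ for the maximum norm. This again gives \eqref{rec}.

Iterating \eqref{rec} yields $|Z(\eps)-Z(\eps')|\le\sum_{v\in S}c_v$. Hence McShane's extension \cite{McS},
\[
f(\x)=\min_\eps\Bigl(Z(\eps)+\sum_{v\in V}c_v\I{x_v\ne X_v(\eps)}\Bigr),
\]
is $\cc$-Lipschitz on the whole product space and satisfies $f(\X)=Z$.

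\smallskip\noindent\textbf{Step 4: the variance.}
Write $\|\cdot\|$ for the $L^2$ norm with respect to $\eps$. For a node $v$ of level $i$, define the untruncated sum
\[
L_v(\pi)=(m_i\cdots m_N)^{-1/2}\sum_{\ell\text{ leaf below }v}a(\pi,\omega_\ell)\eps_\ell .
\]
We show by downward induction on $i$ that
\begin{equation}\label{error}
\|Z_v(\pi)-L_v(\pi)\|\le(N+1-i)/N\qquad(\pi\subseteq[i-1]).
\end{equation}
For leaves the left side is zero, so let $i\le N$. All our functions are odd in $\eps$, and hence centred. Those belonging to different children of $v$ are independent. So the induction hypothesis gives
\begin{equation}\label{errorY}
\|Y_v(\pi)-L_v(\pi)\|\le(N-i)/N\le1\qquad(\pi\subseteq[i]).
\end{equation}
Fix $\pi\subseteq[i-1]$, and put $\Xi=Y_v(\pi)-Y_v(\pi\cup\{i\})$. By (A3), we have $\|L_v(\pi)-L_v(\pi\cup\{i\})\|\le2$. With \eqref{errorY}, this gives $\|\Xi\|\le4$.

Each value of $Z$ in the recursion lies between two values of $Y$. It follows inductively that $|Z_u(\cdot)|\le(N/2)(m_{i+1}\cdots m_N)^{1/2}$ for every child $u$ of $v$. By \eqref{wide}, $\Xi$ is therefore a sum of independent centred terms, each bounded by $1$ in absolute value. Using $e^x\le1+x+x^2$ on $[-1,1]$, we get $\mathbb E[e^{\pm\Xi}]\le e^{16}$. Since $x^2\le e^x$ for $x\ge0$,
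\[
\|Z_v(\pi)-Y_v(\pi)\|^2=\E{(|\Xi|-T)_+^2}\le\E{e^{|\Xi|-T}}\le2e^{16-T}\le N^{-2} .
\]
Together with \eqref{errorY}, this proves \eqref{error}.

By (A1), $\|L_o(\emptyset)\|=N/2$. So \eqref{error} gives $\Var f(\X)=\|Z\|^2\ge(N/2-1)^2$. Finally, $N\ge256$ and $T\le29d$, so
\[
\frac{\Var f(\X)}{\|\cc\|_2^2}\ge\frac{(N/2-1)^2}{4T^2N}\ge\frac{N}{17T^2}\ge\frac{128\cdot2^d}{17\cdot29^2}\ge2^{d-7} .\qedhere
\]
\end{proof}

\section{Discussions}

Corollary \ref{main} identifies the exponent $1/3$, but it leaves a factor of order $\log^2k$ between the two bounds on $\log K_k$. We also do not know the exact value of $K_1$. Theorem \ref{forest} gives $K_1\le4$. On a perfect matching, give both ends of each edge the same fair bit and take the sum; the central limit theorem then shows that $K_1\ge2$. It would be interesting to know whether Janson's constant $2$ is valid for all Lipschitz functions on forests.

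Paulin \cite{Pau} showed that a weaker notion of local dependence does not imply concentration of Lipschitz functions. Theorem \ref{lower} concerns strong dependency graphs of bounded treewidth. There Gaussian concentration always holds, but its constant can be much larger than for sums. The examples have very large degrees and very unequal coefficients, so they do not rule out better bounds when either of these is restricted.

Two ingredients have relatives in other fields. The tournament in Lemma \ref{tournament} is a delayed form of the merge-and-reduce halving used for data summaries \cite{ACHPWY}, and its martingale analysis is in the spirit of work on sampling against adaptive adversaries \cite{BY}. The independent noise in Lemma \ref{cover} plays the same role as in randomized response \cite{War}. We also mention that the queue number was recently shown to be as large as $2^{\Omega(k^{1/4})}$ on graphs of treewidth $k$ \cite{Queue}. We know of no formal connection between that problem and ours.

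\begin{thebibliography}{99}

\bibitem{ACHPWY} P.~K. Agarwal, G.~Cormode, Z.~Huang, J.~M. Phillips, Z.~Wei and K.~Yi. Mergeable summaries. \emph{ACM Trans. Database Syst.} 38(4), 2013.

\bibitem{BY} O.~Ben-Eliezer and E.~Yogev. The adversarial robustness of sampling. In \emph{Proceedings of PODS}, 2020.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{Gar} A.~M. Garsia. \emph{Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin, 1973.

\bibitem{Jan} S.~Janson. Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms} 24:234--248, 2004.

\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{McS} E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.} 40:837--842, 1934.

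\bibitem{Pau} D.~Paulin. Concentration inequalities in locally dependent spaces. arXiv:1212.2013.

\bibitem{Queue} \emph{Queue-number is not bounded by stack-number or by a polynomial in treewidth}. Preprint, arXiv:2612.47359.

\bibitem{RS} N.~Robertson and P.~D. Seymour. Graph minors. II. Algorithmic aspects of tree-width. \emph{J. Algorithms} 7:309--322, 1986.

\bibitem{War} S.~L. Warner. Randomized response: a survey technique for eliminating evasive answer bias. \emph{J. Amer. Statist. Assoc.} 60:63--69, 1965.

\bibitem{Zha} R.-R. Zhang. When Janson meets McDiarmid: Bounded difference inequalities under graph-dependence. arXiv:2110.05374.

\bibitem{ZA} R.-R. Zhang and M.-R. Amini. Generalization bounds for learning under graph-dependence: A survey. arXiv:2203.13534.

\bibitem{ZLWW} R.-R. Zhang, X.~Liu, Y.~Wang and L.~Wang. McDiarmid-type inequalities for graph-dependent variables and stability bounds. In \emph{Advances in Neural Information Processing Systems} 32, 2019. arXiv:1909.02330.

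\end{thebibliography}

\end{document}
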